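# Synchronisation Pulses in Alpha Spiking Networks: One Hidden Neuron per Input Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neuron responds to a stimulus against a background of activity that does not depend on that stimulus. In the alpha-synapse networks of Comşa et al., this background consists of trainable synchronisation pulses. We ask how few stimulus-driven neurons such a network needs when pulses are freely available. For classification with hidden layers, the answer is exact: an architecture with $n$ inputs is universal if and only if its first hidden layer has at least $n$ neurons. One hidden layer suffices, with every synaptic weight fixed in advance to $0$ or $1$, so that only the pulses depend on the task. With fewer than $n$ neurons in the first hidden layer, a single two-class problem forces a constant error rate, whatever the depth, weights and pulses. We also show that $n+3$ neurons approximate every continuous spike time later than the input window, and that this is optimal among architectures with at least two hidden layers. Finally, the smallest of these universal classifiers can decide immediately after the input window, but needs unbounded time to report accurate class probabilities. For two classes, two further neurons remove this delay.

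## 1 Introduction

Activity that carries no information about a stimulus can still shape the response to it. A background oscillation can convert the strength of an input into the time of a spike [1], and auxiliary oscillators allow fixed spiking circuits to simulate digital machines [2]. Comşa et al. [3] made such activity trainable. Their networks of single-spike neurons receive synchronisation pulses, whose times and weights are learned and which serve as a temporal bias.

The same work proves a universal approximation theorem. For a $K$-Lipschitz function of $n$ inputs and accuracy $\epsilon$, it uses $(3K\sqrt n/\epsilon)^n(4n+3)+1$ neurons, pulses included. Approximation theorems are now available for many other spiking models [4–8], again with networks that grow as the error decreases. However, the two resources counted in [3] are quite different. A pulse is an entry in a fixed timetable, whereas a neuron must integrate its inputs on every trial. To our knowledge, it has not been asked how far the first can replace the second.

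For conventional networks, approximation with a fixed number of units goes back to Kolmogorov [9] and to Maiorov and Pinkus [10], and it relies on specially chosen activation functions [11]. The sharpest result is due to Cheng, Wang and Wang [12]. For $n\ge2$, they show that $n+1$ hidden neurons suffice with a purpose-built activation, and that $n$ do not suffice with any locally integrable one. Networks in which only the biases are learned are also universal, but the known construction requires growing width [13].

Here we show that the model of [3], with its own activation function, has universal architectures of fixed size. Like [11, 12], the construction quantises the input, gives each grid cell an address and looks up the answer. Our main contribution is the matching lower bound. The rank argument used for conventional networks does not provide it, because the potential of an alpha neuron holds two real numbers and the pulses can probe that potential arbitrarily often. We prove that each first-layer spike nevertheless conveys at most one dimension of the input.

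## 2 Methods

### 2.1 Temporal coding

The input is a vector of spike times $x\in[0,1]^n$. An architecture $n$–$N_1$–$\cdots$–$N_L$–$C$ has $L\ge1$ hidden layers and $C$ outputs, with connections between consecutive layers only. We count hidden and output neurons. Each spikes at most once, and a silent neuron has spike time $\infty$.

We use the three readouts of [3]. If the outputs spike at times $o_1,\dots,o_C$, the predicted class is that of the strictly earliest one. The class probabilities are

$$p_c=e^{-o_c}\Big/\sum_j e^{-o_j}.$$

When $C=1$, the result is the spike time itself.

### 2.2 Alpha activation function

Fix a decay constant $\tau>0$ and a threshold $\theta>0$. Let $\alpha(t)=te^{-\tau t}$ for $t>0$, and $\alpha(t)=0$ otherwise. A neuron with presynaptic spike times $t_i$ and real synaptic weights $w_i$ has potential

$$V(t)=S(t)+P(t),\qquad S(t)=\sum_i w_i\,\alpha(t-t_i),$$

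where $P$ is the contribution of the pulses. It spikes at the first $t$ with $V(t)\ge\theta$. Between presynaptic arrivals, this condition reads

$$At-B\ \ge\ \Theta(t):=e^{\tau t}\bigl(\theta-P(t)\bigr),\tag{1}$$

where $A=\sum w_ie^{\tau t_i}$ and $B=\sum w_ie^{\tau t_i}t_i$ are summed over the spikes that have arrived.

### 2.3 Synchronisation pulses

Each layer receives finitely many pulses, at non-negative times $s_l$ that do not depend on $x$. Each neuron has its own real weights $v_l$ from these pulses, so that $P(t)=\sum_l v_l\,\alpha(t-s_l)$. Since weights may vanish, we can design the pulses of each neuron separately. We reserve the term *synaptic weight* for connections from inputs and neurons.

By (1), the pulses act as a time-varying threshold. Our lower bounds hold for every continuous threshold $\Theta$ with $\Theta(0)>0$, so they are independent of the number of pulses.

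## 3 Results

All proofs are given in the Appendix.

### 3.1 Classification

**Theorem 1.** *Consider an architecture with $C\ge2$ outputs.*

*(a) If $N_1\ge n$, there is one assignment of synaptic weights, all equal to $0$ or $1$, for which each of the following can be achieved by choosing only the pulses.*

- *Given disjoint closed sets $X_1,\dots,X_C\subseteq[0,1]^n$ and $\beta>0$, every input in $X_c$ is assigned to class $c$, and all outputs spike before time $1+\beta$.*
- *Given a continuous probability vector $p^*(x)$ and $\epsilon>0$, we have $|p_c(x)-p_c^*(x)|<\epsilon$ for all $c$ and $x$.*

*(b) There are disjoint closed sets $X_1,X_2\subseteq[0,1]^n$ and $\epsilon_0>0$, depending only on $n$ and $\tau$, such that every network with $N_1<n$ misclassifies a subset of $X_1\cup X_2$ of volume at least $\epsilon_0$.*

Part (b) does not follow from counting dimensions. Suppose that the inputs arrive in a known order. By strict convexity of $y\ln y$, the pair $(A,B)$ of a neuron with two unit weights determines both of its input times. The potentials of $\lceil n/2\rceil$ neurons can therefore hold the entire input. Moreover, a single unrestricted continuous measurement can locate a point of the cube to any accuracy outside a set of small volume, and $\lceil\log_2n\rceil+1$ adaptive ones can do so everywhere [14].

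The obstruction comes from the geometry of (1). If a state $(A,B)$ spikes at time $t$, so does every state on the ray $(A,B)+\lambda(1,t)$, $\lambda\ge0$. These rays diverge, so a small exceptional set cannot cover a large part of most of them. Following the rays of one neuron after another, we find a long curve of inputs that the first layer cannot distinguish.

### 3.2 Approximation of spike times

**Theorem 2.** *The architecture $n$–$n$–$2$–$1$ has one assignment of synaptic weights in $\{-1,0,1\}$ with the following property. For every continuous $f:[0,1]^n\to(1,\infty)$ and every $\epsilon>0$, some choice of pulses gives $|o(x)-f(x)|<\epsilon$ for all $x$.*

*If $f$ is $K$-Lipschitz, then $3(3m^n+1)+n(3m+1)$ pulses suffice, where $m=\lceil\max(K\sqrt n/\epsilon,\,2\tau)\rceil$.*

The depth is the same as in [3]. The number of neurons becomes $n+3$, and the requirement $f>2+2/\tau$ becomes $f>1$. For small $\epsilon$, the total is below the bound of [3] even if every pulse is counted as a neuron.

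### 3.3 Size and speed

**Theorem 3.** *(a) Consider a single-output architecture that either has $N_1<n$ or has the form $n$–$n$–$1$–$\cdots$–$1$. For every $t_{\min}\ge1$, some Lipschitz function $f>t_{\min}$ is not a limit in measure of its output spike times.*

*(b) There is $\eta>0$, depending only on $n$ and $\tau$, with the following property. For every deadline $t_{\max}$, there is a Lipschitz function $\phi:[0,1]^n\to[-1,1]$ such that no $n$–$n$–$2$ network satisfies*

$$o_1,o_2\le t_{\max}\qquad\text{and}\qquad|\ln(p_1/p_2)-\phi|<\eta$$

*on the whole cube.*

By (a), $n+3$ is the least number of neurons in a universal single-output architecture with at least two hidden layers. Indeed, the only smaller one with $N_1\ge n$ is $n$–$n$–$1$–$1$.

By (b), the $n$–$n$–$2$ network must be slow to produce the probabilities of Theorem 1, even when the log-odds lie in $[-1,1]$. In contrast, an $n$–$n$–$2$–$2$ network approximates all such continuous log-odds by time $5$. Its first output is driven by pulses to spike near time $3$, and its second approximates $3+\phi$ by Theorem 2.

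## 4 Discussion

Synchronisation pulses can carry the whole description of a task. A fixed circuit with excitatory synapses and one hidden neuron per input becomes any classifier when its background activity is changed. The one thing that pulses cannot supply is a missing neuron in the first hidden layer. For example, the $784$–$340$–$10$ architecture of [3] is not universal on the full cube with any number of pulses. This is consistent with its success on a particular dataset.

These results concern representation, and they do not show that gradient descent finds the required pulses. The constructions use many pulses, large pulse weights and precise timing, whereas the experiments of [3] use at most ten pulses per layer. The number of parameters also grows with the accuracy, so our neuron counts are not directly comparable with those of [12].

Three questions remain open. We have not determined the optimal number of pulses, and the constant $\epsilon_0$ is not explicit. For the single-output readout, we have not decided whether the shallow architecture $n$–$(n+1)$–$1$ is universal. It is the only remaining candidate with fewer than $n+3$ neurons.

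## A Appendix

### A.1 Constructions

We first show that pulses can test the synaptic potential at chosen times against chosen levels.

**Lemma 1.** *Fix the synaptic weights of a neuron, times $0<g_1<\dots<g_r$ and real levels $\lambda_1,\dots,\lambda_r$. For all small $\delta>0$, there are $3r+1$ pulses with the following effect, for all presynaptic times in $[0,\infty]$. If $k$ is the first index with $S(g_k)\ge\lambda_k$, the neuron spikes in $(g_k-\delta,g_k]$.*

*Proof.* The function $S$ vanishes at $0$ and is Lipschitz with constant $W=\sum|w_i|$. Place a pulse of weight $-H$ at time $0$. Take $H\ge We^{\tau g_r}$, so that $S-H\alpha\le0$ on $[0,g_r]$. Take $H$ also large enough that all the numbers

$$H_k=e^{\tau g_k}\bigl(\theta-\lambda_k+H\alpha(g_k)\bigr)$$

are positive.

We have $e^{\tau t}\alpha(t-s)=e^{\tau s}(t-s)_+$. Hence three pulses at $g_k-\delta$, $g_k$ and $g_k+\delta$ can produce exactly the potential

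$$H_ke^{-\tau t}\bigl(1-|t-g_k|/\delta\bigr)_+.$$

For small $\delta$, these bumps have disjoint supports in $(0,\infty)$, and their slopes exceed $W+H$ in absolute value. The maximum of $V$ on the $k$-th support is therefore $V(g_k)=\theta+S(g_k)-\lambda_k$. Elsewhere in $[0,g_r]$ we have $V\le0$. ∎

Fix an integer $m\ge2\tau$. Partition the cube into $M=m^n$ cells according to the values $k_i=\max(1,\lceil mx_i\rceil)$. A *table* assigns a time $t_j^Q$ to each active neuron $j$ of a layer and each cell $Q$. Inactive neurons receive zero weights and never spike.

The layer *realises* the table if, for every $\delta>0$, the pulses up to that layer can be chosen so that neuron $j$ spikes within $\delta$ of $t_j^Q$ whenever $x\in Q$. The table is *separating* if the functions $S_Q(t)=\sum_j\alpha(t-t_j^Q)$, restricted to times after all its entries, are pairwise distinct.

**Lemma 2.** *Let $\beta>0$. A layer of $n$ neurons, in which neuron $i$ receives only input $i$ with weight $1$, realises a separating table with entries below $1+\beta$.*

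*Proof.* Choose $0<\beta_{ik}<\min(\beta/2,1/m)$ for $1\le k\le m$. Apply Lemma 1 to neuron $i$ with times $g_{ik}=k/m+\beta_{ik}$ and levels $\alpha(\beta_{ik})$.

If $k<k_i$, then $g_{ik}-x_i<\beta_{ik}$. If $k=k_i$, then $\beta_{ik}\le g_{ik}-x_i\le2/m\le1/\tau$. As $\alpha$ is strictly increasing on $[0,1/\tau]$, the first successful test is the $k_i$-th.

For distinct cells $Q$ and $Q'$, the difference $S_Q(1+\beta)-S_{Q'}(1+\beta)$ is a non-constant analytic function of the $\beta_{ik}$. Almost every choice therefore gives a separating table. ∎

**Lemma 3.** *Suppose that a layer realises a separating table with entries below $t^*$. There are an open interval $I$ and a numbering $Q_1,\dots,Q_M$ of the cells such that the next layer, with weights $1$, realises every table with entries in $I$ satisfying $t_j^{Q_1}<\dots<t_j^{Q_M}$ for each $j$. We may take either $I\subset(0,t^*)$ or $I$ unbounded.*

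*Proof.* After the last entry, the functions $e^{\tau t}S_Q(t)$ are distinct and affine, so they have finitely many crossings. There is thus an interval of either kind on which $S_{Q_1}>\dots>S_{Q_M}$, for a suitable numbering.

Given $g_1<\dots<g_M$ in $I$, choose levels with

$$S_{Q_{k+1}}(g_k)<\lambda_k<S_{Q_k}(g_k),$$

omitting the left inequality for $k=M$. On $Q_q$, the first successful test is the $q$-th. The inequalities are strict, so they survive small errors in the previous layer. Lemma 1 completes the proof. ∎

**Proof of Theorem 1(a).** Use Lemma 2 in the first hidden layer. In each further hidden layer, use one active neuron with distinct table entries below $1+\beta$. Lemma 3 provides such a table, and it is again separating.

For classification, take $m$ so large that each cell meets at most one $X_c$. Apply Lemma 3 to the outputs with $I\subset(0,1+\beta)$. Give each cell, in order, its own block of $C$ distinct times in $I$. Assign the earliest of them to the class that meets the cell, if there is one.

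For probabilities, we may assume that $p^*$ is strictly positive. Take $I$ unbounded and $t_0\in I$. Let $x^q$ be the centre of $Q_q$, and let $\Delta>\max_{c,x}(-\ln p_c^*(x))$. The entries

$$t_c^{Q_q}=t_0+q\Delta-\ln p_c^*(x^q)$$

increase with $q$ and give the probabilities $p^*(x^q)$. It remains to take $m$ large and $\delta$ small. ∎

**Proof of Theorem 2.** Choose $\beta>0$ with $1+\beta<\min f$. Choose $m$ so that, on each cell, $f$ is within $\epsilon/2$ of its value at the centre. In the Lipschitz case, the stated $m$ suffices. Let $I\subset(0,1+\beta)$ be given by Lemmas 2 and 3, and fix $a\in I$.

Choose distinct times $g_Q>1+\beta$, each different from $a+1/\tau$ and within $\epsilon/4$ of the value of $f$ at the centre of $Q$. List them as $g_1<\dots<g_M$, and note that $\alpha'(g_k-a)\ne0$. When $g_Q=g_k$, put

$$y_Q=(M+1-k)\operatorname{sign}\alpha'(g_k-a),\qquad \mu_k=(M-k+\tfrac12)\,|\alpha'(g_k-a)|.$$

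Then $y_Q\,\alpha'(g_k-a)$ is greater than $\mu_k$ if $g_Q=g_k$, and less than $\mu_k$ if $g_Q>g_k$.

Choose $a_Q\in I$, increasing in the numbering of Lemma 3, and so close to $a$ that $y_Q\,\alpha'(g_k-a_Q)$ satisfies the same inequalities. For small $\kappa>0$, the times $b_Q=a_Q+\kappa y_Q$ also increase and lie in $I$. The second hidden layer therefore realises the table $(a_Q,b_Q)$.

Give the output the weights $1$ and $-1$. For these table entries, its synaptic potential at $g_k$ is

$$\alpha(g_k-a_Q)-\alpha(g_k-b_Q)=\kappa y_Q\,\alpha'(g_k-a_Q)+O(\kappa^2).$$

Fix $\kappa$ small, and then realise the table accurately enough. By Lemma 1 with levels $\kappa\mu_k$, the output spikes less than $\epsilon/4$ from $g_Q$ for all $x\in Q$.

Each first-layer neuron uses $3m+1$ pulses, and each of the other three neurons uses $3M+1$. ∎

### A.2 Tame functions

Call a set or function *tame* if it belongs to one of finitely many globally subanalytic families that depend only on $n$ and $\tau$. The real parameters of these families, such as weights, are unrestricted. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ also depend only on $n$ and $\tau$. Each argument below performs boundedly many constructions, so these conventions are preserved. The threshold $\Theta$ is never assumed to be tame.

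We use the following standard facts, all uniform in the parameters [15].

- Polynomials of bounded degree and the restriction of $e^{\tau x}$ to $[0,1]$ are tame.
- First-order definitions preserve tameness. This includes composition, inversion and differentiation.
- A tame subset of a line is a union of boundedly many points and intervals.
- A tame function is $C^2$ outside a closed tame null set.
- A tame function of one variable is monotone between boundedly many breakpoints, which depend tamely on the parameters.

We also use the preparation theorem [16, 17]. The domain of a globally subanalytic function $f(y,v)$, with $v\in\mathbb R$, splits into finitely many globally subanalytic pieces, on each of which

$$f(y,v)=a(y)\,|v-\zeta(y)|^q\,U(y,v).\tag{2}$$

Here $a$ and $\zeta$ are globally subanalytic, $q$ is rational, and $U$ lies between two positive constants.

To *shrink* $[0,1]^d$ means to pass to a subcube of side $\gtrsim1$ and rescale it. A function is *regular* if it is identically zero, or if it is $C^2$, has constant sign, and satisfies $|f(u)|\asymp|f(u')|$ and $|\nabla f|\lesssim|f|$ throughout the cube. A *$d$-patch* is a tame map $\gamma:[0,1]^d\to[0,1]^i$ with $|\gamma(u)-\gamma(u')|\asymp|u-u'|$. A $0$-patch is a point.

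**Lemma 4.** *A tame subset of $[0,1]^d$ of measure $\gtrsim1$ contains a cube of side $\gtrsim1$. A tame function on $[0,1]^d$ becomes regular after shrinking.*

*Proof.* For $j=1,\dots,d$ in turn, keep only those points $u$ for which $u+[0,\rho]e_j$ lies in the current set. Each line meets that set in boundedly many intervals, so each step loses measure $\lesssim\rho$. For some $\rho\gtrsim1$ a point survives, and this gives the cube.

For the second claim, we first show by induction on $d$ that, after shrinking, $f$ is either zero or of constant sign and comparable size. Shrink into one piece of (2), and then into the set $|v-\zeta(y)|\ge1/4$, which has measure at least $1/2$. There $|v-\zeta|\asymp1+|\zeta|$. Thus $f$ is comparable to $a(y)(1+|\zeta(y)|)^q$, a tame function of $d-1$ variables.

Now shrink so that $f$ is $C^2$, and apply the same conclusion to each $\partial_jf$. Integrating $\partial_jf$ along an edge gives $|\partial_jf|\lesssim|f|$. ∎

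**Lemma 5.** *Let $A$ and $B$ be tame on $[0,1]^d$, with $d\ge1$. After composition with a $d$-patch, either both depend only on $u_1$, or*

$$A=a_0+a_1u_1,\qquad B=b(u_1)+\sigma u_2,\tag{3}$$

*where $a_1,\sigma>0$ are constants, $b$ is $C^2$ and $b''$ is regular.*

*Proof.* Suppose that a tame $C^1$ function $\xi$ satisfies $|\nabla\xi|\lesssim1$ and $\partial_j\xi\asymp1$. Replacing $u_j$ by $\xi(u)$ is then bi-Lipschitz, and by Lemma 4 the image contains a cube of side $\gtrsim1$. We may therefore adopt $\xi$, up to an affine rescaling, as the $j$-th coordinate.

Make all first partial derivatives of $A$ and $B$ regular. If $A$ is not constant, relabel the coordinates so that $\partial_1A$ is its largest partial derivative in absolute value at the centre. Divide $A$ by that value and adopt the result as the first coordinate. If $A$ is constant, do the same with $B$, unless it too is constant; the first alternative then holds.

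With $A$ now affine in $u_1$, make the partial derivatives of $B$ regular again. If $\partial_jB=0$ for all $j\ge2$, the first alternative holds. Otherwise, relabel so that $\partial_2B$ is the largest of these in absolute value at the centre, where it has value $\sigma$. Put

$$b(u_1)=B(u_1,\tfrac12,\dots,\tfrac12),\qquad \xi=(B-b)/\sigma.$$

Then $|\xi|\lesssim1$ and $\partial_2\xi\asymp1$. Making $\xi$ regular gives $|\nabla\xi|\lesssim1$, so we may adopt it as the second coordinate. Absorb the rescaling constants, reflect coordinates to make $a_1$ and $\sigma$ positive, and make $b''$ regular. ∎

### A.3 The first hidden layer

We now consider a sequence of networks. We suppress its index and pass to subsequences freely. All objects may vary along the sequence, but the implied constants do not depend on it.

A Borel function with values in $[0,1]$ is *negligible* on a patch if its mean over the parameter cube tends to zero. A set is negligible if its indicator is. Bi-Lipschitz maps distort measure by a bounded factor, so composing a patch with another of the same dimension preserves negligibility. Spike times are lower semicontinuous in the presynaptic times, so the sets below are Borel.

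**Lemma 6.** *Let $A$ and $B$ be tame and $G$ negligible on $[0,1]^d$. Let $\Theta$ be continuous on a closed interval $J\subseteq[0,\infty)$, and put*

$$T(u)=\min\{t\in J:\ A(u)t-B(u)\ge\Theta(t)\},\qquad\min\emptyset=\infty.$$

*Along a subsequence, there is a patch in $[0,1]^d$ on which $G$ is negligible and one of the following holds.*

1. *The patch has dimension $d$, and $\{T<\infty\}$ is negligible on it.*
2. *The patch has dimension $\max(d-1,0)$, and $T$ is finite and constant on it.*

*Proof.* The case $d=0$ is immediate. Otherwise, apply Lemma 5. If $\{T<\infty\}$ is negligible on $[1/4,3/4]^d$ along a subsequence, the first alternative holds. We may thus assume that its measure there is at least some $\nu>0$ along the sequence. The patch constants below will not depend on $\nu$.

If $T$ depends only on $u_1$, Fubini's theorem gives a slice $u_1=\text{const}$ on which $T$ is finite and $G$ has mean at most $\nu^{-1}\int G$. This is the required patch.

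In case (3), $T$ depends only on $z=(u_1,u_2)$. Let $\bar G(z)$ be the mean of $G$ over the other coordinates. Let $F$ be the set of $z\in[1/4,3/4]^2$ with $T(z)<\infty$, which has area at least $\nu$. It suffices to find a $1$-patch in the square on which $T$ is finite and constant and $\bar G$ is negligible. We then take its product with $[0,1]^{d-2}$.

*Moving along a ray.* For $z$ in the open unit square with $T(z)<\infty$, define

$$\Phi_\lambda(z)=\bigl(u_1+\lambda,\ u_2+\psi(\lambda)\bigr),\qquad \psi(\lambda)=\frac{a_1T(z)\lambda-b(u_1+\lambda)+b(u_1)}{\sigma}.$$

Let $\ell(z)\in(0,1]$ be the first $\lambda$ at which this curve reaches the boundary. The move changes $At-B$ by $a_1\lambda(t-T(z))$, which is zero at $t=T(z)$ and non-positive earlier. Hence, for $0\le\lambda<\ell(z)$,

$$T(\Phi_\lambda z)=T(z),\qquad \ell(\Phi_\lambda z)=\ell(z)-\lambda.$$

*Avoiding the exceptional set.* Increasing $u_2$ increases $B$, so $T$ is non-decreasing in $u_2$. Thus $\Phi_\lambda$ shifts each vertical line by $\lambda$ and does not decrease distances within it. By Fubini's theorem, the preimage of a set under $\Phi_\lambda$ has no larger area than the set.

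For $k\ge1$, put

$$F_k=\{z\in F:2^{-k}<\ell\le2^{1-k}\},\qquad R_k=\{2^{-k-1}<\ell\le2^{1-k}\},\qquad \Lambda_k=[2^{-k-2},2^{-k-1}].$$

For $\lambda\in\Lambda_k$ we have $\Phi_\lambda(F_k)\subseteq R_k$, and each point lies in at most two of the sets $R_k$. Therefore

$$\sum_k\int_{F_k}\frac1{|\Lambda_k|}\int_{\Lambda_k}\bar G(\Phi_\lambda z)\,d\lambda\,dz\ \le\ \sum_k\int_{R_k}\bar G\ \le\ 2\int G.$$

Choose $k$ and $z\in F_k$ for which the inner mean is at most $2\nu^{-1}\int G$. Then $\bar G$ is negligible on the arc $\{\Phi_\lambda z:\lambda\in\Lambda_k\}$.

*The arc is long.* Write $\ell=\ell(z)$, and let $\omega\le1$ be the oscillation of $\psi$ on $\Lambda_k$. Since $|\Lambda_k|\ge\ell/8$, first and second differences give a point where $|\psi'|\lesssim\omega/\ell$ and a point where $|\psi''|\lesssim\omega/\ell^2$. By regularity of $b''$, the second estimate holds on all of $[0,\ell]$. Hence so does the first.

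The full curve travels a distance of at least $1/4$, so $\ell+\omega\gtrsim1$. If we parametrise $\Lambda_k$ affinely by $[0,1]$, the arc therefore has speed $\lesssim1$ and diameter $\gtrsim1$. It is tame, because $\Theta$ enters only through the number $T(z)$. One of its coordinates has a derivative of fixed sign and size $\gtrsim1$ on a set of measure $\gtrsim1$. By Lemma 4, this set contains an interval of length $\gtrsim1$. Restricting to it gives the patch. ∎

Lemma 6 applies between input arrivals. To handle neurons that spike while inputs are still arriving, we introduce the inputs one at a time, during intervals in which the layer would otherwise be silent.

**Lemma 7.** *Consider a sequence of first layers with $N<n$ neurons, and a negligible set $E\subseteq[0,1]^n$. Along a subsequence, there is a $1$-patch in $[0,1]^n$ on which $E$ is negligible and all $N$ spike times are constant outside a negligible set.*

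*Proof.* Let $G_i(x_1,\dots,x_i)$ be the integral of $1_E$ over the remaining coordinates. Divide $[0,1]$ into $2n$ equal intervals. At the left endpoint $t_0$ of each, we maintain integers $i$ and $k$ and a patch in $[0,t_0]^i$ of dimension at least $i-k$, with two properties.

- The function $G_i$ is negligible on the patch.
- Let the first $i$ inputs range over the patch, and let the others be at least $t_0$. Outside a negligible set $Z$, exactly the same $k$ neurons spike by time $t_0$, at constant times.

Initially $t_0=i=k=0$. Suppose that $i<n$, and let $J=[t_0,t_1]$ be the next interval.

First assume that no new input arrives before $t_1$. Each of the other $N-k$ neurons then obeys (1) on $J$, with tame $A$ and $B$. Apply Lemma 6 to these neurons in turn, with $G=\max(1_Z,G_i)$, restricting the patch each time. In the first alternative, add $\{T<\infty\}$ to $Z$. In the second, increase $k$ by one. If the second alternative occurs at all, the invariant holds at $t_1$ with a larger $k$, and we proceed to the next interval.

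Otherwise, outside $Z$, all these neurons satisfy $At-B<\Theta(t)$ throughout $J$. In this case we let $x_{i+1}$ range over $J$, and replace the patch and $Z$ by their products with $J$. This adds one dimension. The function $G_{i+1}$ is negligible on the product, since $\int_JG_{i+1}\,dx_{i+1}\le G_i$. For a neuron with weight $w$ from the new input, the spiking condition on $J$ becomes

$$At-B+we^{\tau x_{i+1}}(t-x_{i+1})_+\ \ge\ \Theta(t).$$

If $w\le0$, this never holds outside $Z$. If $w>0$, dropping the positive part does not change the condition outside $Z$, because both versions fail when $t\le x_{i+1}$. The condition then has the form (1), and we apply Lemma 6 to these neurons as before, now with $G_{i+1}$. The invariant holds at $t_1$ with a larger $i$.

Each interval increases $i+k$, so we reach $i=n$ within $2n$ intervals. Finally, apply Lemma 6 on $[t_0,\infty)$ to each remaining neuron. The resulting patch has dimension at least $n-N\ge1$. By Fubini's theorem, both $E$ and $Z$ are negligible on some coordinate line of it. ∎

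The task must be chosen before the network, so we need one function that oscillates on all these patches.

**Lemma 8.** *For every $M\ge1$, there is a Lipschitz function $\phi_M:[0,1]^n\to[-1,1]$, depending only on $n$, $\tau$ and $M$, with the following property. For every $1$-patch $\gamma$ supplied by Lemma 7, $\phi_M\circ\gamma$ takes every value in $[-1,1]$ on every interval of length $1/M$.*

*Proof.* On such an interval, $\gamma$ has length at most $\Lambda$, and some coordinate $x_i$ sweeps an interval of length at least $r$. Here $\Lambda$ and $r>0$ depend only on $n$, $\tau$ and $M$. Put

$$\rho=\min\Bigl(r,\frac{4^{-n}r}{6\Lambda}\Bigr),\qquad \chi(x)=\sum_{j=1}^n4^{-j}\operatorname{dist}(x_j/\rho^j,\mathbb Z).$$

There are at least $r/(2\rho^i)$ non-overlapping subarcs on which $x_i$ changes by $\rho^i$. One of them has length at most $2\Lambda\rho^i/r$.

On that subarc, the $i$-th term of $\chi$ oscillates by $4^{-i}/2$. The later terms together oscillate by at most $4^{-i}/6$, and the earlier ones by at most $\Lambda\rho/r\le4^{-n}/6$. So $\chi$ oscillates by at least $4^{-n}/6$. We take $\phi_M=\sin(12\pi4^n\chi)$. ∎

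The functions $\phi_M\circ\gamma$ are uniformly Lipschitz. On each interval of length $1/M$, they therefore lie within any fixed tolerance of any given value in $[-1,1]$ on a set of measure bounded below. In particular, far enough along the sequence, **such points can be chosen outside any negligible set**.

**Proof of Theorem 1(b).** Take $X_1=\{\phi_1\ge1/2\}$ and $X_2=\{\phi_1\le-1/2\}$. If no $\epsilon_0$ existed, some sequence of networks with $N_1<n$ would have a negligible set $E$ of misclassified inputs. Lemmas 7 and 8 then give a point of $X_1$ and a point of $X_2$, both outside $E$, with identical first-layer spike times. The network gives them the same answer, a contradiction. ∎

### A.4 Orders of spike times

The last lemma adapts the counting argument for sorting with stacks and queues [18].

**Lemma 9.** *There is an integer $D$, depending only on $n$ and $\tau$, and for each $M$ a set $\Pi_M$ of at most $D^M$ permutations, with the following property. Let $s_1\le\dots\le s_M$, and let $h_k$ be the spike time of a fixed neuron in either of two situations.*

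1. *It lies in the first layer and receives the input $\gamma(s_k)$, where $\gamma$ is a $1$-patch supplied by Lemma 7.*
2. *It has a single presynaptic neuron, which spikes at $s_k\in[0,\infty]$.*

*Then $h_{\pi(1)}\le\dots\le h_{\pi(M)}$ for some $\pi\in\Pi_M$.*

*Proof.* Let $U(t,s)$ be the value of $e^{\tau t}S(t)$ for the parameter $s$. There are boundedly many breakpoints between which $U(t,\cdot)$ is monotone, and each is a piecewise monotone function of $t$ with boundedly many pieces. In the first situation, this holds because

$$U(t,s)=\sum_iw_ie^{\tau\gamma_i(s)}\bigl(t-\gamma_i(s)\bigr)_+$$

is continuous and tame. In the second, the only breakpoint is $t-1/\tau$. At each time, the breakpoints divide $1,\dots,M$ into consecutive blocks on which $U(t,s_k)$ is monotone in $k$.

We remove the indices one at a time. Let $t$ be the least remaining $h_k$. If $t$ is finite, any remaining index that maximises $U(t,s_k)$ also has $h_k=t$. Such an index can be chosen to be the first or last remaining one in a block, and we remove it. If $t=\infty$, we remove the remaining indices in increasing order.

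The successive times are non-decreasing, so the block boundaries move a total distance $\lesssim M$. Record each unit move of a boundary, and the block and end used in each removal. This gives a word of length $\lesssim M$ over a bounded alphabet, and the word determines the permutation. ∎

**Proof of Theorem 3.** (a) If $N_1<n$, take $f=t_{\min}+2+\phi_1$. Lemmas 7 and 8 rule out convergence in measure, as in the proof of Theorem 1(b).

For $n$–$n$–$1$–$\cdots$–$1$ with $L$ hidden layers, choose $M$ with $M!>D^{(L+1)M}$. Put $f=t_{\min}+2+\phi_M$, and suppose that the outputs converge to $f$ in measure. Apply Lemma 7 to $n-1$ of the first-layer neurons, with $E=\{|o-f|\ge1/(4M)\}$.

Outside a negligible subset of the patch, these neurons spike at constant times and so act as pulses. What remains is a chain of $L+1$ neurons covered by Lemma 9. The outputs at any $M$ increasing parameters outside that subset are thus sorted by a product of $L+1$ members of $\Pi_M$.

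Now let $\pi$ be any permutation. By Lemma 8, we can choose $s_k$ in the $k$-th of $M$ equal subintervals, outside the negligible sets, with

$$|\phi_M(\gamma(s_k))-\pi(k)/M|<1/(4M).$$

The outputs then have the same strict order as the values $\pi(k)$. All $M!$ orders occur, a contradiction.

(b) Put $R=8D^4$, $\eta=1/(8R)$, $Y=\lfloor t_{\max}/\eta\rfloor+1$, $M=2Y+1$ and $\phi=\phi_M$. Suppose that a network meets both conditions, and recall that $\ln(p_1/p_2)=o_2-o_1$. Regard it as a constant sequence, and apply Lemma 7 to $n-1$ hidden neurons with $E=\emptyset$.

For each of the $R^M$ lists $v\in\{1/R,\dots,1\}^M$, choose $s_k$ as above with $|\phi(\gamma(s_k))-v_k|<\eta$. Round both outputs at these points down to multiples of $\eta$. The differences of the rounded values lie within $3\eta<1/(2R)$ of the $v_k$, so the two rounded lists determine $v$.

Each rounded list takes values in a fixed set of size $Y$. It is obtained from one of at most $2^{M+Y}$ non-decreasing lists by one of at most $D^{2M}$ permutations, by two applications of Lemma 9. Hence

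$$R^M\le\bigl(D^{2M}2^{M+Y}\bigr)^2.$$

This reduces to $2^M\le4^Y$, contradicting the choice of $M$. ∎
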